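# How long does a roving server remember the order of its customers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a roving server network a single server visits the queues cyclically, and a served customer either leaves or is routed to another queue. Customers on different paths overtake each other. This paper asks how many cycles it takes until those who remain of $n$ tagged customers stand in a completely random order. We assume first-come-first-served queues with gated or exhaustive service, and fixed Markovian routing. Observed once per cycle, the routing must be irreducible, aperiodic and not deterministic. For customers who start in one queue of this once-per-cycle chain, we prove a total variation cutoff at an explicit multiple of $\log n$. This contains Sellke's theorem on asymmetric riffle shuffles. We also prove cutoff when all queues of the chain start with order $n$ customers. Its time is determined to leading order in two parameter regimes, and within a factor $17/16$ otherwise. It can exceed both the single-queue time and the time the customers need to forget their queues, because a place in line reveals a customer's recent path.

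## 1 Introduction

This paper is about overtaking in networks with one roving server. The server attends $N$ queues in a fixed cyclic order. A customer served at queue $i$ joins the tail of queue $j$ with probability $p_{i,j}$, or departs. Queue lengths in this model were studied by Sidi, Levy and Fuhrmann [11], and in its closed version by Altman and Yechiali [1]. Boon, Van der Mei and Winands [3] studied path times in heavy traffic.

The fluid analysis in [3] contains a recursion in which a customer's position within one visit is an affine function of its position within the previous visit. There it serves to compute path times. It also suggests that a place in line is a record of the path travelled so far. We therefore ask *after how many cycles the positions of the customers carry no information about how they started*. In a production system with rework, this is the moment at which the release order can no longer be recognised from the lines. Overtaking is a classical topic in queueing networks [12, 13], but we have not found this question in the literature.

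The closest earlier work concerns card shuffling. Bayer and Diaconis [2] proved that $\frac32\log_2 n$ riffle shuffles mix $n$ cards. For asymmetric cuts, Lalley [6] found two obstructions, long increasing runs and "cold spots", and conjectured the mixing time. Sellke [9] proved the conjecture, and Sellke, Shi and Wang [10] extended it to general pile sizes. These shuffles are random walks on the symmetric group, as are those of Jonasson and Morris [5], in which neighbouring cards make dependent choices. In a network, each customer carries a state from one cycle to the next, namely its queue, and customers may leave.

The first contribution, Theorem 3.2, is the cutoff time for a batch that starts in one queue. It holds for open and closed networks that satisfy Assumption 2.1. The formula of Lalley and Sellke persists, with Perron roots in place of power sums.

The second and main contribution, Theorem 3.3, concerns customers who start in different queues. Here that formula can fail, because of two further obstructions. Both involve the second eigenvalue of the routing as well as the probabilities of individual paths. We prove that cutoff still holds under the same assumption. We find its constant in two regimes, and bound it within a factor $17/16$ elsewhere.

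Several ideas are borrowed. Long runs and cold spots are Lalley's. The truncated second moment with two copies of the hidden structure, explored from both ends, is Sellke's. Nested intervals and Perron roots of this kind are standard in the analysis of tries [4]. The new ingredients are the treatment of the signed correlations caused by the initial queues (Steps 2, 3 and 7 of the appendix), and a proof of cutoff that does not need the constant (Step 8). Unlike general criteria such as [8], that proof uses no curvature bound or Poincaré inequality.

Section 2 introduces the model. Section 3 describes its fluid representation and states the results. Section 4 gives two examples, and Section 5 concludes. The theorems are proved in the appendix.

## 2 Model and notation

There are $N$ first-come-first-served queues $Q_1,\dots,Q_N$, each with gated or exhaustive service. Routing decisions are independent, with probabilities $p_{i,j}$. A cycle starts whenever the server arrives at $Q_1$. We tag some of the customers present at the start of a cycle, and measure time in cycles. Arrivals, service times and switch-over times may be arbitrary, provided that every cycle ends and that they do not anticipate the routing.

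A move from $Q_i$ to $Q_j$ is *forward* if $j>i$, or if $j=i$ and $Q_i$ is exhaustive. All other moves are *backward*. After a forward move a customer is served again in the same cycle, whereas after a backward move it waits for the next cycle. Let $S$ be the set of queues that can be entered by a backward move. After one cycle all remaining tagged customers are in $S$, and we assume that they also start there.

A *lap* $a:i\to j$, with $i,j\in S$, consists of zero or more forward moves followed by one backward move, and has positive probability $p_a$. Put $L_{ij}=\sum_{a:i\to j}p_a$.

**Assumption 2.1.** No exhaustive queue has $p_{i,i}=1$, the matrix $L$ is irreducible and aperiodic, and there are at least two laps.

Let $\kappa\le1$ be the Perron root of $L$, with right eigenvector $(r_i)$. In a closed network $\kappa=1$. For $a:i\to j$ define
$$q_a=\frac{p_a r_j}{\kappa r_i},\qquad \Lambda_{ij}=\sum_{a:i\to j}q_a .$$
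The matrix $\Lambda$ is stochastic. Denote its stationary law by $\pi$, and the largest modulus of its eigenvalues other than 1 by $\lambda$ (zero if $|S|=1$). For $s\ge1$ let
$$e^{-\psi(s)}=\text{the Perron root of }\Big(\sum_{a:i\to j}q_a^s\Big)_{i,j\in S}.$$
Let $e^{-\psi_\infty}$ be the largest geometric mean of the $q_a$ along a closed sequence of laps. Assumption 2.1 gives $\psi_\infty>0$, and $\psi$ increases continuously from $\psi(1)=0$ to infinity. Define $\theta(s)$ and $s_*\in(1,2]$ by
$$\psi(\theta(s))=2\psi(s),\qquad e^{-\psi(s_*)}=\max\{e^{-\psi(2)},\lambda^2\}.$$

A *configuration* lists the tagged customers in each queue, in order. A law on configurations is *exchangeable* if all arrangements are equally likely, given who is present and how many are in each queue. For an initial configuration $x$, let $d_x(t)$ be the total variation distance from the law after $t$ cycles to the set of exchangeable laws. A cycle preserves exchangeability, so $d_x$ is nonincreasing.

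A sequence $x_n$ has *cutoff at* $t_n$ if, for every $\varepsilon\in(0,1)$,
$$d_{x_n}(\lfloor(1-\varepsilon)t_n\rfloor)\to1,\qquad d_{x_n}(\lceil(1+\varepsilon)t_n\rceil)\to0 .$$
The network is fixed as $n\to\infty$. Since order $n\kappa^t$ tagged customers survive $t$ cycles, the results involve the solution of $t=C\log(n\kappa^t)$, which is
$$T_n(C)=\frac{C\log n}{1+C\log(1/\kappa)}.$$

## 3 Asymptotics of the mixing time

### 3.1 Fluid model

**Order of service.** The server sorts the customers by their past.

**Lemma 3.1.** For each $j\in S$ there is a fixed ordering of the laps ending in $j$ with the following property. At the end of a cycle, the tagged customers in $Q_j$ are sorted by the lap they have just made, and those with the same lap retain their previous order.

*Proof.* We show by induction on $i$ that $Q_i$ serves the tagged customers in groups, one for each sequence of forward moves ending at $Q_i$. The groups come in a fixed order, and each retains its order from the start of the cycle.

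Indeed, those initially present come first. They are followed by those sent by $Q_1,\dots,Q_{i-1}$, in their order of service there. Under exhaustive service this list is followed by its members who return once, then by those who return twice, and so on.

At the end of the cycle, $Q_j$ holds the customers who made a backward move to it, in the order of these moves. ∎

**Positions.** A *word* $u$ of depth $|u|=k$ is a sequence of $k$ consecutive laps, viewed as a customer's last $k$ laps. Let $o(u)$ be its starting queue and $q_u$ the product of its $q_a$. Its children arise by adding one earlier lap, and are ordered as in Lemma 3.1. The words of depth 0 are the queues of $S$. They are the children of a root of depth $-1$.

Fix $t$, and let $\beta$ be either $\pi$ or a point mass on $S$. Assign the interval $[0,n)$ to the root. Divide the interval of each word among its children, in order, with lengths
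$$|I_u|=n\,(\beta\Lambda^{t-|u|})_{o(u)}\,q_u .$$
Words with $|I_u|=0$ are discarded. For $\beta=\pi$ we have $|I_u|=n\pi_{o(u)}q_u$, and we continue the construction to all depths.

A point of $I_u$, with $|u|=t$, has *colour* $o(u)$. Its *mark* is its relative position in $I_u$. Colour and mark together form its *label*.

**Poisson model.** Give a Poisson$(n)$ number of customers independent labels, with colours of law $\beta$ and uniform marks. Each starts in the queue given by its colour, in order of marks. Each then makes $t$ laps with probabilities $q_a$, and they are sorted as in Lemma 3.1.

Read the final queues one after another. By Lemma 3.1, the resulting sequence of labels is distributed as that of a unit-rate Poisson process on $[0,n)$, read from left to right.

Let $\Delta_\beta(n,t)$ be the distance of this model from the exchangeable laws, with labels serving as names. It is nonincreasing in $t$ and, by thinning, nondecreasing in $n$.

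### 3.2 Original model: A single batch

Define
$$C_0=\max\Big\{\frac1{\psi_\infty},\ \frac{3+\theta(2)}{4\psi(2)}\Big\}.$$

**Theorem 3.2.** Under Assumption 2.1, configurations with $n$ tagged customers in a single queue of $S$ have cutoff at $T_n(C_0)$.

Both terms of $C_0$ come from customers with identical paths. The first arises from one large group of such customers. The second arises from many pairs in predictable parts of the lines.

### 3.3 Original model: All queues occupied

For $1<s\le2$ define
$$\sigma_-(s)=\max\Big\{\frac{1+s}2,\frac{2s-1+\theta(s)}4\Big\},\qquad \sigma_+(s)=\max\Big\{\frac{1+s}2,\frac{1+s+\theta(s)}4\Big\},$$
and put $C_\pm=\max\{C_0,\ \sigma_\pm(s_*)/\psi(s_*)\}$.

**Theorem 3.3.** Under Assumption 2.1 there is a sequence $t_n$ with the following property. For every $c>0$, configurations with between $cn$ and $n/c$ tagged customers in each queue of $S$ have cutoff at $t_n$. Moreover,
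$$(1-o(1))\,T_n(C_-)\le t_n\le(1+o(1))\,T_n(C_+),\qquad C_+\le\tfrac{17}{16}\,C_- .$$
The bounds coincide in the following cases.

1. If $\lambda^2\le e^{-\psi(2)}$, then $C_-=C_+=C_0$.
2. If $\lambda^2>e^{-\psi(2)}$ and $\theta(s_*)\le1+s_*$, then
$$C_-=C_+=\max\Big\{C_0,\ \frac{1+s_*}{4\log(1/\lambda)}\Big\}.$$

The two terms of $\sigma_-$ can be interpreted as follows. A customer's rank determines its position in $[0,n)$ up to about $\sqrt n$. It thereby reveals order $\log n$ recent laps, so that fewer laps are left to hide the initial queue. This gives the first term. Neighbours share an even longer stretch of their past, so their initial queues are correlated. This gives the second.

### 3.4 Heavy traffic

Let the load $\rho$ increase to 1, and tag all customers in the queues of $S$ at the start of a cycle. Suppose that $(1-\rho)$ times each of these queue lengths has a strictly positive limit in distribution. Limits of this kind are derived in the appendix of [3] for Poisson arrivals and gated service. Conditionally on the initial configuration, Theorem 3.3 then holds in probability with $n=1/(1-\rho)$. The order is thus lost abruptly, after a number of cycles of order $\log(1/(1-\rho))$.

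## 4 Examples

### 4.1 Example 1: A file server with repeated requests

We add feedback to the file-server network of [3, 11]. Workstations $Q_1,\dots,Q_K$, with $K\ge2$, route to the file server $Q_{K+1}$. The file server routes to $Q_j$ with probability $\kappa a_j>0$, where $\sum_j a_j=1$. Then
$$\lambda=0,\qquad \psi(s)=-\log\sum_j a_j^s,\qquad \psi_\infty=-\log\max_j a_j .$$
Both theorems give cutoff at $T_n(C_0)$.

For $\kappa=1$, the successive orders of service at the file server are inverse riffle shuffles with pile probabilities $a_j$, and we recover the theorem of [9]. For equal $a_j$ and general $\kappa$, the cutoff time is
$$\frac{3\log n}{2\log K+3\log(1/\kappa)}.$$

### 4.2 Example 2: Customers who drift against the server

Take gated queues $Q_1,\dots,Q_K$, with $K\ge3$. A customer served at $Q_i$ stays there or moves to $Q_{i-1}$, each with probability $\frac12$. The move out of $Q_1$ leads to $Q_K$, through an auxiliary queue $Q_{K+1}$.

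Every lap has probability $\frac12$. Hence $\psi(s)=(s-1)\log2$ and $\theta(s)=2s-1\le1+s$, while $\lambda=\cos(\pi/K)$. A single batch has cutoff at $\frac32\log_2n$ for every $K$. With all queues of $S$ occupied,
$$t_n\sim\frac12\log_2n+\max\Big\{\log_2n,\ \frac{\log n}{2\log(1/\lambda)}\Big\}.$$

If the order within queues is ignored, the $\chi^2$-distance of the customers' queues from equilibrium is at most $(1+C\lambda^{2t})^{Cn}-1$. So about $\log n/(2\log(1/\lambda))$ cycles suffice in that case. For $K\ge5$, observing the order extends this time by $\frac12\log_2n$ cycles. For $K=5$ the batch needs about $2.16\log n$ cycles and the queues alone at most $2.36\log n$, but the full configuration needs $3.08\log n$.

## 5 Conclusions and suggestions for further research

Under Assumption 2.1, a roving server loses the order of its customers abruptly, both for a single batch and with all queues of $S$ occupied. The number of cycles required does not depend on the service or switch-over times.

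We have not determined the constant when $C_-<C_+$, and we do not know whether $t_n/\log n$ converges in that case. The width of the transition and networks with reducible routing also remain open.

## Appendix: Proofs of Theorems 3.2 and 3.3

The proof has nine steps. Step 1 reduces the problem to the Poisson model. Steps 2–5 give the upper bounds, and Steps 6–7 the lower bounds. Step 8 shows that the transition is sharp even when these bounds differ. Step 9 combines the results.

### Preliminaries

Throughout, $t=O(\log n)$ and $n$ is large. The positive constants $c,C,\delta$ may change from line to line. We write $x\lesssim y$ for $x\le C(\log n)^Cy$, and $x\approx y$ when this holds in both directions. *Negligible* means smaller than every power of $n$.

Every retained word has $|I_u|$ within constant factors of $nq_u$. For $r\ge1$, with $u$ ranging over the descendants of $v$ of depth $k$, we have
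$$\sum_u|I_u|^r\le C|I_v|^re^{-\psi(r)(k-|v|)},\qquad \max_u|I_u|\le C|I_v|e^{-\psi_\infty(k-|v|)}.\tag{A.1}$$
The first bound follows from the Perron–Frobenius theorem, and the second from decomposing a path into cycles. Since $\Lambda$ is irreducible and aperiodic, both bounds can be reversed up to constants when $k-|v|$ is large.

Comparing these sums with each other and with the maximum gives
$$\psi(r)\le r\psi_\infty,\qquad (\theta(s)-s)\psi_\infty\le\psi(s),\qquad \theta(s)\ge2s-1,\tag{A.2}$$
where the last inequality uses Cauchy–Schwarz. In particular, $\sigma_\pm(2)=(3+\theta(2))/4$.

A lap is determined by the queues it visits and its numbers of self-loops. Hence $\sum_aq_a^r<\infty$ for all $r>0$, and the number of laps with $q_a\ge n^{-C}$ is $\lesssim1$.

A *block* is the set of Poisson points in one interval of depth $t$. Suppose that $t\ge(1/\psi_\infty+\varepsilon)\log n$. These intervals then have length at most $n^{-\delta}$. A union bound gives a constant $M$ with
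$$\mathbb P(\text{some block has more than }M\text{ points})\le n^{1-\delta M}\le1/n.\tag{A.3}$$

### Step 1: Reduction to the Poisson model

**Lemma A.1.** Suppose that $x$ has between $cn$ and $n/c$ customers in each queue in the support of $\beta$, and none elsewhere. If $t\to\infty$ and $m=n\kappa^t\to\infty$, then there are constants $c',C'>0$ with
$$\Delta_\beta(c'm,t)-o(1)\le d_x(t)\le\Delta_\beta(C'm,t)+o(1).$$

*Proof.* The following operations preserve exchangeability, and so cannot increase the distance to the exchangeable laws:

- deleting or renaming customers according to the set of names and independent coins;
- deleting customers independently, with probabilities that depend on their present queues.

Call the system with lap probabilities $q_a$ and no departures the *$q$-system*. In the true network, a sequence $u$ of $t$ laps from $i$ to $j$ has probability $\kappa^tr_iq_u/r_j$. We may therefore generate the true configuration in three stages. Keep each initial customer of $Q_i$ with probability $\kappa^tr_i/r_{\min}$, run the $q$-system, and keep each customer found in $Q_j$ with probability $r_{\min}/r_j$.

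With high probability the first stage leaves $O(m)$ customers. Their $q$-system can be extracted from a Poisson model of size $C'm$, by keeping the required number of smallest marks of each colour and renaming. This proves the upper bound.

Conversely, keep each true survivor in $Q_j$ with probability $r_j/r_{\max}$. The result is a $q$-system whose initial customers were kept with probabilities $\kappa^tr_i/r_{\max}$. Retain the first Poisson$(c'm\beta_i)$ of those who started in $Q_i$, and give them sorted uniform marks. For small $c'$ this is possible with high probability, and it produces the Poisson model. ∎

### Step 2: Two correlation sums

Fix $X_0\in[0,n]$, and let $X_1<X_2<\cdots$ be a unit-rate Poisson process to its right. Everything below has a mirror image for a process running to the left. Suprema are taken over $X_0$ and both directions.

Let $\chi_i^k$ indicate that $X_i<n$ and that the closure of the depth-$k$ interval of $X_i$ contains $X_{i-1}$ or $X_{i+1}$. Put
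$$\Theta(n,t)=\sup\sum_i(\mathbb E\chi_i^t)^2.$$

Now let $\beta=\pi$. For $X_i<n$, let $u_i$ be the word of least depth such that $X_i\in I_{u_i}$ and the closure of $I_{u_i}$ contains neither neighbour. Moving the points within these disjoint intervals does not change the words. So, given the words, the points are independent and uniform on their intervals.

For a vector-valued function $g$ that vanishes outside $[0,n)$, let $\epsilon_i(g)$ be its average over $I_{u_i}$. Set $\epsilon_i(g)=0$ if $X_i\ge n$. Then
$$\mathbb E[\epsilon_i(g)\otimes\epsilon_j(g)]=\mathbb E[g(X_i)\otimes g(X_j)]\qquad(i\ne j).\tag{A.4}$$
Define
$$\|g\|_*^4=\sum_{i,j}\big|\mathbb E[\epsilon_i(g)\otimes\epsilon_j(g)]\big|^2 .$$
Thus $\|g\|_*$ is the Schatten 4-norm of the map $(v_i)\mapsto\sum_i\langle v_i,\epsilon_i(g)\rangle$ from $\ell^2$ to $L^2$. The triangle inequality therefore applies when we split either $g$ or the set of indices. Also, $\|g\|_*^2\le\sum_i\mathbb E|\epsilon_i(g)|^2$.

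Encode a colour $c$ by the vector
$$e(c)=\big((1_{\{c=j\}}-\pi_j)/\sqrt{\pi_j}\big)_{j\in S},\qquad\text{so that}\quad \langle e(c),e(c')\rangle=1_{\{c=c'\}}/\pi_c-1.$$
Let $f_k=e(o(u))$ on each $I_u$ of depth $k$, and let $f_{-1}=0$. Put
$$\Phi(n,t)=\sup\|f_t\|_*^4 .$$
When $\beta$ is a point mass there is only one colour, and we set $f_t=0$ and $\Phi=0$.

On the span of the vectors $e(j)$, define a linear map $A$ by $Ae(j)=\sum_i(\pi_i\Lambda_{ij}/\pi_j)e(i)$. Its spectral radius is $\lambda$, so $\|A^m\|\lesssim e^{-m\psi(s_*)/2}$ for $m=O(\log n)$. The bounded function $g_k=f_{k+1}-Af_k$ has integral zero on every interval of depth $k$. For $-1\le t'<t$,
$$f_t=A^{t-t'}f_{t'}+\sum_{k=t'}^{t-1}A^{t-1-k}g_k .\tag{A.5}$$

### Step 3: The estimate at one depth

**Lemma A.2.** Fix $s\in(1,2]$, $\sigma$ and $\varepsilon>0$, and suppose that
$$t\ge\big(\max\{\sigma/\psi(s),1/\psi_\infty\}+\varepsilon\big)\log n.$$
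For $-1\le k\le t$ put $b=e^{-\psi(s)(t-k)/2}$. The following bounds hold uniformly in $k$ and $X_0$.

(a) If $\sigma\ge\sigma_-(s)$, then $\sum_i(b^2\,\mathbb E\chi_i^k)^2\le n^{-\delta}$.

(b) Let $\beta=\pi$ and $\sigma\ge\sigma_+(s)$. If $|g|\le b$ and $g$ has integral zero on every interval of depth $k$, then $\|g\|_*\le n^{-\delta}$.

*Proof.* Write $\psi=\psi(s)$ and $\theta=\theta(s)$. We may take $g$ scalar. Note that $|\epsilon_i(g)|\le b\chi_i^k$.

Indices above $3n$ contribute negligibly. Intervals shorter than $n^{-10}$ contribute at most $2n^{-10}$ to each $\mathbb E\chi_i^k$, and may also be discarded. At the cost of logarithmic factors, we may thus restrict to indices in $[J,2J)$, and to the family $U$ of depth-$k$ intervals with lengths in $(h/2,h]$. Here $J$ and $h$ are powers of 2, with $1\le J\le3n$ and $n^{-10}\le h\le2n$. We also write $U$ for the union of the family.

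**Counting intervals.** Put $\alpha=\psi/\psi_\infty$. By (A.2), $\alpha\le s$ and $2\alpha\le\theta$. By (A.1) and the hypothesis on $t$,
$$e^{\psi|v|}\le C(n/|I_v|)^\alpha,\qquad e^{-\psi t}\le Cn^{-\delta}J^{-\sigma}(n/J)^{-\alpha}.$$
Hence every word $v$ with $|I_v|\lesssim J$ satisfies
$$|I_v|^se^{-\psi(t-|v|)}\lesssim n^{-\delta}J^{s-\sigma},\qquad |I_v|^\theta e^{-2\psi(t-|v|)}\lesssim n^{-\delta}J^{\theta-2\sigma}.\tag{A.6}$$

For an interval $W$, let $\nu(W)$ be $b^2$ times the total length of the members of $U$ contained in $W$. For $|v|\le k$, (A.1) gives
$$\nu(I_v)\le Ch^{1-s}|I_v|^se^{-\psi(t-|v|)}.$$
Call $v$ *maximal in $W$* if $I_v\subset W$ but its parent's interval is not contained in $W$. Such a parent has an endpoint of $W$ in its closure. So the number of maximal words with $|v|\le k$ and $|I_v|\ge h/2$ is $\lesssim1$. Consequently,
$$\nu(W_*)\lesssim n^{-\delta}h^{1-s}J^{s-\sigma}\qquad\text{if }|W_*|\lesssim J.\tag{A.7}$$

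Next let $W^1,W^2,\ldots\subset W_*$ be intervals of length $\lesssim w$ that cover each point $\lesssim1$ times. We claim that
$$\sum_a\nu(W^a)^2\lesssim n^{-\delta}h^{2-2s}w^{2s-\theta}J^{\theta-2\sigma}.\tag{A.8}$$
We have $\theta\le2s$, because $\sum q_u^{2s}\le(\sum q_u^s)^2$. The left side of (A.8) is therefore
$$\lesssim h^{2-2s}w^{2s-\theta}\sum_v|I_v|^\theta e^{-2\psi(t-|v|)},$$
where $v$ runs over the maximal words just counted, for all $W^a$. Each such $v$ lies below, or equals, a maximal word of $W_*$. Apply (A.1) with exponent $\theta$ at each depth, recalling that $\psi(\theta)=2\psi$, and then apply (A.6). This proves (A.8).

**Large intervals.** Suppose that $h>\sqrt J$, and put $J'=\max(J,h)\le h^2$. The densities of the $X_i$ sum to at most 1. So (A.7), with $J'$ in place of $J$, gives
$$\sum_ib^2\,\mathbb P(X_i\in U)\lesssim n^{-\delta}h^{1-s}(J')^{s-\sigma}\le n^{-\delta}(J')^{(1+s)/2-\sigma}\le n^{-\delta}.$$
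This proves both assertions in this case.

**The first point.** Suppose that $J=1$ and $h\le1$. Then $b^2\mathbb E\chi_1^k\le2b^2h$. Either $t-k\ge\frac\varepsilon2\log n$, in which case $b\le n^{-\delta}$, or $h\le n^{-\delta}$ by (A.1). Both assertions follow again.

**Small intervals.** Now let $J\ge2$ and $h\le\sqrt J$. Let $W_i$ be the interval with centre $X_0+i$ and radius $2\sqrt J\log^2n$, and put $D_i=\nu(W_i)/\sqrt J$. We omit negligible terms from now on.

Both $X_{i-1}$ and $X_i$ have densities bounded by $C/\sqrt J$, with negligible mass outside the middle half of $W_i$. The gap after either point is at most $h$ with probability at most $\min(1,h)$, independently of that point. Hence
$$b^2\,\mathbb E\chi_i^k\lesssim\min(1,h)D_i.\tag{A.9}$$

Split the indices into consecutive groups of about $w\ge\sqrt J$ elements. Let $W^a$ be the union of the $W_i$ in group $a$, and put $\nu_a=\nu(W^a)$. Within this group, $D_i\le\nu_a/\sqrt J$ and $\sum_i D_i\lesssim\nu_a$. Taking $w=\sqrt J$ in (A.8) gives
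$$\sum_i\min(1,h)^2D_i^2\lesssim n^{-\delta}\min(1,h)^2h^{2-2s}J^{(2s-1+\theta)/2-2\sigma}\le n^{-\delta}.$$
This proves (a).

For (b), put $\omega(m)=\min\{1,h/\sqrt{1+m}\}$. We claim that
$$|\mathbb E\,\epsilon_i(g)\epsilon_j(g)|\lesssim\omega(|i-j|)\sqrt{D_iD_j}.\tag{A.10}$$
For $|i-j|\le1$ this follows from (A.9) and Cauchy–Schwarz. For $m=j-i\ge2$, the expectation equals, by (A.4),
$$\iint g(x)g(y)\,\gamma_i(x-X_0)\,\gamma_m(y-x)\,dx\,dy,$$
where $\gamma_m$ is the Gamma$(m,1)$ density.

The primitive of $g$ vanishes off $U$ and is bounded by $bh$. Also, $\int|\gamma_m'|\le C/\sqrt m$. Integrating by parts in $y$ when $h^2\le m$, we bound the double integral in absolute value by
$$Cb^2\omega(m)\iint1_U(x)1_U(y)\,\gamma_i(x-X_0)\,\tilde\gamma(y-x)\,dx\,dy,$$
where $\tilde\gamma$ is either $\gamma_m$ or $\sqrt m\,|\gamma_m'|=\sqrt m\,|\gamma_{m-1}-\gamma_m|$. The two marginals of the kernel $\gamma_i\tilde\gamma$ have densities at most $C/\sqrt J$. They have negligible mass outside the middle halves of $W_i$ and $W_j$, respectively. Cauchy–Schwarz now gives (A.10).

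Take $w=\max(h^2,\sqrt J)$. Any two groups $a,a'$ satisfy
$$\sum_{i\in a,\,j\in a'}\omega(|i-j|)^2D_iD_j\lesssim\frac{h^2}{w}\,\frac{\nu_a\nu_{a'}}{1+|a-a'|}.$$
For $|a-a'|\ge2$ this follows from $\omega(m)^2\le h^2/m$. For equal or adjacent groups with $w=h^2$, use $\omega\le1$. For such groups with $w=\sqrt J$, use $D_i\le\nu_a/w$ and $\sum_{m\le J}\omega(m)^2\lesssim h^2$.

Summing over the groups and using (A.8), we obtain
$$\|g\|_*^4\lesssim n^{-\delta}h^{4-2s}w^{2s-\theta-1}J^{\theta-2\sigma}.$$
The right side is nondecreasing in $h$ for $h\le J^{1/4}$, and is a power of $h$ on $[J^{1/4},J^{1/2}]$. At the two endpoints it equals
$$n^{-\delta}J^{(1+s+\theta)/2-2\sigma}\qquad\text{and}\qquad n^{-\delta}J^{1+s-2\sigma}.$$
Both are at most $n^{-\delta}$, because $\sigma\ge\sigma_+(s)$. ∎

### Step 4: An exponential moment

Take two independent processes as in Step 2, and distinguish the second by primes. Write $\epsilon_i=\epsilon_i(f_t)$. For a constant $B_0\ge0$ put
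$$\xi_i=\langle\epsilon_i,\epsilon_i'\rangle+B_0\,\chi_i^t(\chi_i^t)',\qquad \eta=\sqrt{\Phi(n,t)}+B_0\,\Theta(n,t).$$

**Lemma A.3.** If $\eta$ is below a sufficiently small constant, then for every $m$,
$$\mathbb E\Big|\exp\Big(2\sum_{i<m}\xi_i\Big)-1\Big|\le C\eta .$$

*Proof.* We use the stopping argument of John and Nirenberg. Put $Y_k=\sum_{i<\min(k,m)}\xi_i$. This process is adapted to the $\sigma$-fields $\mathcal F_k$ generated by the first $k$ points of both processes. Its increments are bounded by a constant $B$.

Given $\mathcal F_k$, the processes restart independently from $X_k$ and $X_k'$. For independent processes,
$$\mathbb E\Big(\sum_i\langle\epsilon_i,\epsilon_i'\rangle\Big)^2=\sum_{i,j}\big\langle\mathbb E[\epsilon_i\otimes\epsilon_j],\mathbb E[\epsilon_i'\otimes\epsilon_j']\big\rangle\le\Phi .$$
Cauchy–Schwarz likewise bounds the expected sum of the indicator products by $\Theta$. Therefore $\mathbb E[\,|Y_m-Y_{k+1}|\mid\mathcal F_k]\le\eta$. In particular, $\mathbb E|Y_m|\le\eta$.

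Let $\tau$ be a stopping time, and let $\tau'$ be the first later time with $|Y_{\tau'}-Y_\tau|>1+2B$. If $\tau'$ is finite, then
$$|Y_m-Y_{\tau+1}|+|Y_m-Y_{\tau'+1}|>1.$$
So $\mathbb P(\tau'<\infty\mid\mathcal F_\tau)\le2\eta$. By iteration, $\mathbb P(|Y_m|>j(1+3B))\le(2\eta)^j$ for $j\ge1$. Together with $\mathbb E|Y_m|\le\eta$, this proves the lemma. ∎

### Step 5: The upper bound

Let $\Delta'_\beta(n,t)$ be the distance between the Poisson model and the following reference law. The queue lengths have the same distribution as in the model, and the places are filled with independent labels, with colours of law $\beta$ and uniform marks. The reference law is exchangeable, so $\Delta_\beta\le\Delta_\beta'$.

**Lemma A.4.** If $t\ge(1/\psi_\infty+\varepsilon)\log n$ and $\Phi(n,t)+\Theta(n,t)\le n^{-\delta}$, then $\Delta'_\beta(n,t)\le n^{-\delta'}$ for some $\delta'>0$.

*Proof.* The final queues are independent, so it suffices to treat one of them. Its interval has length $\ell$ of order $n$. Condition on its number $m$ of points, and put $w_m=\mathbb P(\mathrm{Poisson}(\ell)=m)$. We may assume that $|m-\ell|\le\sqrt n\log n$. Use the endpoints of the interval as $X_0$ and $X_{m+1}$.

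Reveal the words $u_i$, truncated at depth $t$. The colours are then independent, and $e(c_i)$ has mean $\epsilon_i$. The marks are independent of the colours, and are independent uniform variables sorted within each block. The density of the labels with respect to the reference law is therefore
$$\prod_i\big(1+\langle\epsilon_i,e(c_i)\rangle\big)\prod_{\text{blocks }\mathcal B}|\mathcal B|!\;1_{\{\text{the marks increase on }\mathcal B\}}.$$
The first product is absent when $\beta$ is a point mass.

Multiply two such densities and integrate under the reference law. The result is
$$\prod_i(1+\langle\epsilon_i,\epsilon_i'\rangle)\prod_i\frac{a_ia_i'}{a_i''}.$$
Here $a_i$ and $a_i'$ are the ranks of $i$ within its two blocks, and $a_i''\ge\max(a_i,a_i')$ is its rank after overlapping blocks have been merged. Note that $\min(a_i,a_i')>1$ forces $\chi_i^t=(\chi_i^t)'=1$.

Let $G$ be the event that all blocks have at most $M$ points. If $G$ holds for both copies, the last display is at most $\exp(\sum_i\xi_i)$, with $B_0=\log M$. Restricting the mixture of densities to $G$ and applying Cauchy–Schwarz, we see that the conditional distance is at most
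$$\mathbb P(G^c\mid m)+\Big(\mathbb E\big[e^{\sum_i\xi_i}\mid m\big]-1+2\,\mathbb P(G^c\mid m)\Big)^{1/2}.$$

Split the sum into two halves, and use $e^{x+y}\le(e^{2x}+e^{2y})/2$. The first half depends only on the first $k=\lceil m/2\rceil+1$ points. Relative to an unconditioned Poisson process, these have density
$$\frac{\mathbb P(\mathrm{Poisson}(X_0+\ell-X_k)=m-k)}{w_m}\,1_{\{X_k<X_0+\ell\}}\le\frac C{\sqrt n\,w_m}.$$
The same holds for the second half, read from the right. By Lemma A.3,
$$\mathbb E\big[e^{\sum_i\xi_i}\mid m\big]-1\le \frac{C\eta}{n\,w_m^2}.$$
Averaging over the $O(\sqrt n\log n)$ values of $m$ and using (A.3) gives $\Delta'_\beta\lesssim\sqrt\eta+n^{-1/2}$. ∎

Lemma A.2(a), with $s=2$ and $k=t$, bounds $\Theta$. Lemma A.2(b), with $s=s_*$, together with (A.5) for $t'=-1$, bounds $\Phi$. We conclude that
$$\Delta_\beta(n,t)\to0\quad\text{if}\quad t\ge\begin{cases}(C_0+\varepsilon)\log n,&\beta\text{ a point mass},\\ (C_++\varepsilon)\log n,&\beta=\pi.\end{cases}\tag{A.11}$$

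### Step 6: Two tools for the lower bound

**Lemma A.5.** Suppose that a possibly randomised test on the sequence of labels accepts with probability at least $1-\eta$ in the Poisson model. Suppose that it accepts with probability at most $\eta$ for a Poisson$(n)$ number of independent labels. Then $\Delta_\beta(n,t)\ge1-3\sqrt\eta$.

*Proof.* Let $G$ consist of the configurations whose acceptance probability, after a uniform permutation of the labels, is at most $\sqrt\eta$. Such a permutation makes the labels of the Poisson model independent. So $G$ has probability at least $1-\sqrt\eta$, by Markov's inequality.

Acceptance together with $G$ thus has probability at least $1-2\sqrt\eta$ in the model. Under any exchangeable law it has probability at most $\sqrt\eta$. ∎

**Lemma A.6.** Fix $r>1$ and $j,j_0\in S$, and let $1/n\le y<1$. For some $k=O(\log n)$, there are $\gtrsim y^{-r}e^{-\psi(r)k}$ words $v$ of depth $k$, from $j_0$ to $j$, with $q_v\le y$ and $q_v\approx y$.

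*Proof.* Let $(l_i)$ be the left Perron eigenvector of the matrix that defines $\psi(r)$. The weights $q_v^re^{\psi(r)|v|}l_{o(v)}/l_j$ are the path probabilities of a Markov chain that starts at $j$ and repeatedly adds an earlier lap. Stop this chain when $q_v\le y$. This takes $O(\log n)$ steps.

Each step uses a lap with $q_a<z$ with probability at most $Cz^{r-1}$. Taking $z=(\log n)^{-2/(r-1)}$, we see that the stopped word has $q_v\ge zy$ with probability at least $\frac12$. One depth carries a share $\gtrsim1$ of this probability, which gives the count. Finally, add a fixed number of laps so that every word starts at $j_0$. ∎

### Step 7: The lower bound

We prove that
$$\Delta_\beta(n,t)\to1\quad\text{if}\quad t\le\begin{cases}(C_0-\varepsilon)\log n,&\beta\text{ a point mass},\\ (C_--\varepsilon)\log n,&\beta=\pi.\end{cases}\tag{A.12}$$
By monotonicity, we may take $\varepsilon$ small and $t$ equal to the integer part of the bound. We apply Lemma A.5, with one test for each term in the constant.

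**Long runs.** Suppose that the constant equals $1/\psi_\infty$. Some interval of depth $t$ then has length at least $n^\delta$. With high probability it produces $n^\delta/2$ consecutive increasing marks, whereas independent marks have no such run.

In the remaining cases we may assume that $t\ge(1/\psi_\infty+\varepsilon)\log n$. Put $\ell=n^{1/2+\gamma}$, with $\gamma>0$ small. For a chosen exponent $r$, Lemma A.6 gives a family $V$ of $R$ words with a common depth $k$ and a common origin $j_0$, such that
$$|I_v|\approx\ell,\qquad R\gtrsim(n/\ell)^re^{-\psi(r)k}.\tag{A.13}$$
By (A.1), $t-k\to\infty$.

Let $H$ be the set of positive integers within $2\sqrt n\log n$ of these intervals, so that $|H|\lesssim R\ell$. With high probability, every point has a rank within $\sqrt n\log n$ of its position.

Each statistic below has mean zero and variance $\lesssim R\ell$ for independent labels. In the model, it has conditional variance $\lesssim R\ell$ with high probability. By Chebyshev's inequality, it suffices to show that its conditional mean $\mu$ satisfies $|\mu|^2/(R\ell)\ge n^\delta$ with high probability.

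**Identical paths.** Suppose that the constant is $(3+\theta)/(4\psi(2))$, where $\theta=\theta(2)$. Take $r=\theta$. Let $y_i$ be the successive marks. The statistic is the sum over $i\in H$ of
$$Z_i=\operatorname{sign}(y_{i+1}-y_i)-2(y_{i+1}-y_i),$$
omitting terms beyond the end of the sequence.

Condition on the depth-$t$ words of all customers. Different blocks are then independent, so the variance bound follows from (A.3). Within a block of size $a\ge2$, the mean of $Z_i$ is $1-2/(a+1)\ge\frac13$. Between blocks of sizes $a$ and $a'$, it is
$$1+2\binom{a+a'}a^{-1}-\frac2{a+1}-\frac2{a'+1}.$$
This symmetric expression is nonnegative. It vanishes for $a=1$, equals $\frac{(a'-1)(a'-2)}{3(a'+1)(a'+2)}$ for $a=2$, and is positive for $a,a'\ge3$.

So $3\mu$ is at least the number of depth-$t$ intervals below $V$ that contain two or more points. This number is a sum of independent indicators. By the reverse of (A.1), its mean is $\gtrsim R\ell^2e^{-\psi(2)(t-k)}$. By (A.13), the square of this mean divided by $R\ell$ is
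$$\gtrsim n^\theta\ell^{3-\theta}e^{-2\psi(2)t}\ge n^\delta$$
for small $\gamma$. In particular the mean diverges, so the sum is concentrated, as required.

**Preparation for the colour tests.** In the last two cases $\beta=\pi$ and $s=s_*<2$, so that $\lambda^2=e^{-\psi(s)}$. Choose an eigenvalue $z$ with $|z|=\lambda$, and a nonzero function $\varphi$ with
$$\sum_i\pi_i\varphi(i)\Lambda_{ij}=z\,\pi_j\varphi(j).$$
Then $\sum_i\pi_i\varphi(i)=0$. Choose $j_0$ with $\varphi(j_0)\ne0$, and let $F(x)$ be the value of $\varphi$ at the colour of $x$. For $|u|\le t$ and every interval $W\subset I_u$,
$$\int_{I_u}F=|I_u|z^{t-|u|}\varphi(o(u)),\qquad \Big|\int_WF\Big|\le C|I_u|\lambda^{t-|u|}\Big(\frac{|W|}{|I_u|}\Big)^\zeta.\tag{A.14}$$
Here $\zeta=1-\psi(s)/(2\psi_\infty)$, which is positive by (A.2).

The identity follows from the eigenvalue equation. For the inequality, split $W$ into its maximal words of depth at most $t$, and at most two pieces of depth-$t$ intervals. The parts of depth $|u|+m$ have total length at most $\min\{|W|,C|I_u|e^{-m\psi_\infty}\}$. On each of them the average of $F$ is $O(\lambda^{t-|u|-m})$. Summing over $m$ gives the bound.

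Split the customers by fair coins into *rulers* and *probes*. Constant factors in $n$ do not affect (A.12), so we may treat these as independent unit-rate processes on $[0,n)$. We condition on the positions of the rulers.

**Single colours.** Suppose that the constant is $(1+s)/(2\psi(s))$. Take $r=s$. For $v\in V$ with $I_v=[x,x')$, let $W_v$ be the interval between the rulers numbered $\lceil x+2\sqrt n\log n\rceil$ and $\lfloor x'-2\sqrt n\log n\rfloor$. The statistic is the sum of $F$ over the probes in these intervals. It can be computed from the labels and the coins alone.

With high probability, every $W_v$ lies in $I_v$ and fills all but a vanishing fraction of it. The words in $V$ have the same depth and origin, so (A.14) gives $|\mu|\gtrsim R\ell\lambda^{t-k}$. Hence, for small $\gamma$,
$$|\mu|^2/(R\ell)\gtrsim n^s\ell^{1-s}e^{-\psi(s)t}\ge n^\delta.$$

**Neighbouring colours.** Suppose that the constant is $(2s-1+\theta)/(4\psi(s))$, where $\theta=\theta(s)$. Take $r=\theta$. A *cell* is a gap between consecutive rulers. In each cell whose number is in $H$, sum $F(x)\overline{F(x')}$ over the ordered pairs of distinct probes. The statistic is the total over these cells.

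Given the rulers, the cells are independent, and a cell $W$ has mean $|\int_WF|^2\ge0$. With high probability all cells have length at most $\log^2n$, which gives the variance bound.

Apply Lemma A.6 with exponent $s$ below each $v\in V$. This yields disjoint intervals $I_u$ with $o(u)=j_0$, $|I_u|\le1$ and $|I_u|\approx1$. Their depths are below $t$ by (A.1), and
$$\sum_u\lambda^{2(t-|u|)}\gtrsim R\ell^s\lambda^{2(t-k)}.$$
Fix a small constant $c$. Each $I_u$, independently and with probability $\gtrsim1$, contains exactly two rulers, one within $c|I_u|$ of each endpoint. By (A.14), the cell between them then has mean $\gtrsim\lambda^{2(t-|u|)}$.

Thus $\mu$ dominates a sum of independent, bounded, nonnegative variables with total mean $\gtrsim R\ell^s\lambda^{2(t-k)}$. The square of this mean divided by $R\ell$ is
$$\gtrsim n^\theta\ell^{2s-1-\theta}e^{-2\psi(s)t}\ge n^\delta$$
for small $\gamma$. The sum is again concentrated. This completes the proof of (A.12).

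### Step 8: The transition is sharp

**Lemma A.7.** Suppose that $t=O(\log n)$ and $\Delta_\pi(n,t)\le1-c$ along a sequence $n\to\infty$. Then, along that sequence and for every $\varepsilon>0$,
$$\Delta_\pi(n\log n,\ t+\lfloor\varepsilon\log n\rfloor)\to0.$$

*Proof.* Put $n'=n/\log^3n$, and $t_j=t+j\lfloor\frac\varepsilon3\log n\rfloor$ for $j=1,2$. By (A.12), $t_1\ge(C_-+\varepsilon/4)\log n$.

**Large correlations would be visible.** Let $c_0$ be a small constant. We claim that $\Phi(n',t_1)\le c_0$ for large $n$. Suppose not.

For a small constant $a>0$, Lemma A.2(b) and (A.5) give $\Phi(n^a,t_1)\to0$. Moreover, $\Phi$ is continuous in its first argument. Indeed, after rescaling to $[0,1)$ only the Poisson intensity changes, and $\|f_t\|_*^4=\mathbb E(\sum_i\langle\epsilon_i,\epsilon_i'\rangle)^2$, where the sum is bounded by a constant times the number of points. Hence $\Phi(m,t_1)=c_0$ for some $m\in[n^a,n']$.

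At size $m$, write $w_{ij}=\mathbb E[\epsilon_i\otimes\epsilon_j]$, where $\epsilon_i=\epsilon_i(f_{t_1})$. Lemma A.2(a) with $s=s_*$, together with (A.5), gives $\sum_i|w_{ii}|^2\to0$ uniformly. So there are a starting point $X_0$ and a direction for which
$$c_0/2\le\sum_{i\ne j,\ i,j\le3m}|w_{ij}|^2\le c_0.$$

Consider the first $\lfloor3m\rfloor$ colours $c_i$ from $X_0$. Give the points outside $[0,m)$ independent colours of law $\pi$. Let $\mathcal L$ be the density of this sequence relative to independent colours, and take all norms under the independent law. As in Step 5,
$$\|\mathcal L\|_2^2=\mathbb E\prod_i(1+\langle\epsilon_i,\epsilon_i'\rangle).$$
For small $c_0$ this is at most 2, by Lemma A.3 with $B_0=0$.

Put $Z=\sum_{i\ne j}\langle w_{ij},e(c_i)\otimes e(c_j)\rangle$. By (A.4), its mean in the model is at least $c_0/2$. For independent colours its mean is zero, and $\|Z\|_2\le C$. A polynomial of degree two in independent variables with a fixed finite law satisfies $\|Z\|_4\le C\|Z\|_2$ [7, Chapter 10]. Hölder's inequality now gives
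$$c_0/2\le\|\mathcal L-1\|_1^{1/2}\,\|\mathcal L-1\|_2^{1/2}\,\|Z\|_4 .$$
So there are an event $E$ and a constant $c_1>0$ such that $E$ has probability $p$ for independent colours, and at least $p+c_1$ in the model.

From the model of size $n$, extract by thinning $\lfloor\log^2n\rfloor$ independent subpopulations of size $m$. Given a cut in the full sequence of labels, read each subpopulation from that cut in the chosen direction, padding with independent colours. Accept if, for some cut, $E$ holds for at least a fraction $p+c_1/2$ of the subpopulations.

In the model, the cut corresponding to $X_0$ succeeds with high probability. For independent labels, each of the $O(n)$ cuts succeeds with probability at most $e^{-c\log^2n}$, by Hoeffding's inequality. Lemma A.5 gives $\Delta_\pi(n,t_1)\to1$. This contradicts the hypothesis, and proves the claim.

**The correlations then decay.** Use (A.5) between $t_1$ and $t_2$, at size $n'$. The first term has norm at most $\|A^{t_2-t_1}\|c_0^{1/4}\le n^{-\delta}$. For $k\ge t_1$, Lemma A.2(b) with $s=2$ and $t=k$ gives $\|g_k\|_*\le n^{-\delta}$, because $C_-\ge C_0$.

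Thus $\Phi(n',t_2)\le n^{-\delta}$. Lemma A.2(a) bounds $\Theta(n',t_2)$ in the same way. By Lemma A.4, $\Delta'_\pi(n',t_2)\le n^{-\delta}$.

**Restoring the population.** Take $l=\lceil C\log\log n\rceil$ with $C$ large, and consider the model of size $n\log n$ at time $t_2+l$. The label sequences in the intervals $I_u$ of depth $l$ are independent. Each is distributed as the sequence in queue $o(u)$ at time $t_2$, in a model of size $q_un\log n\le n'$. By thinning, each is within $n^{-\delta}$ of independent labels.

At most $(\log n)^{O(l)}=n^{o(1)}$ words of depth $l$ use only laps with $q_a\ge n^{-3}$. Since $\sum_aq_a^{1/2}<\infty$, the other intervals have total length $\lesssim n^{-1/2}$, and so they are empty with high probability. Adding the distances gives
$$\Delta'_\pi(n\log n,\ t_2+l)\le n^{-\delta+o(1)}+o(1).$$
As $t_2+l\le t+\lfloor\varepsilon\log n\rfloor$, the lemma follows. ∎

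### Step 9: Proving the theorems

Theorem 3.2 follows from Lemma A.1 and from (A.11) and (A.12), applied at size of order $n\kappa^t$. By monotonicity of $d_x$ it suffices to take $\varepsilon$ small, and this size is then at least a positive power of $n$.

For Theorem 3.3, define
$$t_n=\min\{t:\ \Delta_\pi(n\kappa^t,t)\le\tfrac12\}.$$
The function $t\mapsto\Delta_\pi(n\kappa^t,t)$ is nonincreasing, so (A.11) and (A.12) give the stated bounds on $t_n$. In particular, $n\kappa^{t_n}\ge n^\delta$. Lemma A.7 at size $n\kappa^{t_n}$, followed by Lemma A.1, gives $d_x(\lceil(1+\varepsilon)t_n\rceil)\to0$.

Next put $t'=\lfloor(1-\varepsilon)t_n\rfloor$, and suppose that $d_x(t')$ stays bounded away from 1 along a subsequence. By Lemma A.1, so does $\Delta_\pi(c'n\kappa^{t'},t')$. Lemma A.7 and monotonicity then give $\Delta_\pi(n\kappa^{t_n-1},t_n-1)\to0$ along this subsequence. This contradicts the definition of $t_n$, and proves cutoff.

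Finally, write $s=s_*$ and $\theta=\theta(s_*)$. Then
$$\frac{1+s+\theta}4=\frac58\cdot\frac{1+s}2+\frac14\cdot\frac{2s-1+\theta}4+\frac3{16}\,(\theta-s).$$
The three coefficients sum to $17/16$. Each of the three quantities they multiply is at most $C_-\psi(s)$, the last one by (A.2). Hence $C_+\le\frac{17}{16}C_-$.

In case 1 of the theorem, $s_*=2$ and $\sigma_\pm(2)=(3+\theta(2))/4$. In case 2, $\sigma_\pm(s_*)=(1+s_*)/2$ and $\psi(s_*)=2\log(1/\lambda)$. These give the two exact formulas. ∎
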